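\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,parskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dto}{\overset{\mathrm{d}}{\to}}
\newcommand{\pto}{\overset{\mathrm{p}}{\to}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\bf A short proof of the asymptotic normality of the empirical tail pairwise dependence matrix}
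\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tail pairwise dependence matrix (TPDM) plays the role of a covariance matrix for heavy-tailed random vectors. Kiriliouk and Zhou showed that the entries of its empirical version are jointly asymptotically normal. This paper proves their theorem, under the same assumptions, by expanding one characteristic function. No central limit theorem is quoted. A similar expansion handles a threshold given by an order statistic, without any tightness argument. For that threshold, we show by an example that the original statement needs an additional condition, and we give one that the usual choices satisfy. We also derive the properties of their decomposition algorithm from a single matrix identity.
\end{abstract}

\section{Introduction}

Large losses in a portfolio, or damaging winds over a region, usually involve several variables at once. The probability of such an event depends on the joint tail of a random vector $\bm X$, about which a sample says little when the dimension $d$ is large. A common response is to retain one tail dependence coefficient for each pair of components and to collect these in a matrix.

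One such matrix is the \emph{tail pairwise dependence matrix} (TPDM). Its entries go back to the extremal dependence measure of \citet{resnick2004} and \citet{larsson2012}, and \citet{cooley2019} linked the matrix to completely positive decompositions. \citet{kz} extended the definition to an arbitrary tail index $\alpha$. They estimate the TPDM, decompose the estimate, and compute failure probabilities from the resulting max-linear model. Their main limit theorem, Theorem~4.1, gives the joint asymptotic normality of the estimated entries for a deterministic threshold. Their Theorem~4.2 concerns a threshold given by an order statistic.

The closest earlier result is Theorem~1 of \citet{larsson2012}, which \citet{kk2021} extended. There, the estimator is embedded in a process indexed by the threshold, the process is shown to converge to a Brownian motion, and the order statistic enters through a random time change. For a deterministic threshold, the shortest route known to us combines the Lindeberg--Feller theorem with the Cram\'er--Wold device.

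In this paper, we compute the characteristic function of the estimator instead. It equals $(1+z/n)^n$, and the first two terms of the Taylor expansion of $z$ are the centering and the limiting variance. This proves Theorem~4.1 of \citet{kz} in full, with L\'evy's continuity theorem as the only outside result. The total mass and the angular average need not be treated separately, and there is no Lindeberg condition to verify. For the order statistic, we condition on the threshold and expand again, which replaces the functional limit theorem and the time change.

The devices are classical. Replacing $(1+z/n)^n$ by $e^z$ is the method of accompanying laws \citep{gk1954}. Conditioning on an order statistic, and expressing its law through a binomial count, can be found in \citet{reiss1989}. Enlarging the pivots of a Cholesky factorization, which is how we view the decomposition algorithm, goes back to \citet{gill1974}. We have not seen the supplement containing the proofs of \citet{kz}, so our comparison is with the two routes described above. Relative to the Lindeberg--Feller route, the saving is modest and lies in what has to be quoted. For the order statistic it is larger.

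Section~\ref{sec:tpdm} sets up the notation. Section~\ref{sec:alg} treats the decomposition and is not needed afterwards. The limit theorems are stated in Section~\ref{sec:est} and discussed in Section~\ref{sec:disc}. The proofs follow in the supplement at the end, where Section~\ref{sec:mainproof} proves the main theorem.

\section{The tail pairwise dependence matrix}\label{sec:tpdm}

\subsection{Multivariate regular variation}

Let $\bm X$ take values in $[0,\infty)^d$ and let $\alpha>0$. Put $R=(\sum_j X_j^\alpha)^{1/\alpha}$ and $p(r)=\PP[R>r]$. When $R>0$, the angle $\bm W=\bm X/R$ lies in $\Sph=\{\bm w\in[0,1]^d:\sum_j w_j^\alpha=1\}$. We assume throughout that there is a finite measure $H$ on $\Sph$, of mass $m>0$, such that
\begin{equation}\label{eq:rv}
r^\alpha p(r)\to m,\qquad \PP[\bm W\in\cdot\mid R>r]\to H/m\ \text{ weakly},\qquad\text{as } r\to\infty .
\end{equation}
This is the polar form of \emph{multivariate regular variation} with normalizing sequence $n^{1/\alpha}$, the standing assumption of \citet{kz}. The measure $H$ is the \emph{angular measure}.

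Let $v(\bm w)$ be the $d\times d$ matrix with entries $(w_jw_k)^{\alpha/2}$, and write $V=v(\bm W)$. The function $v$ is bounded and continuous on $\Sph$, and $\tr v=1$. The TPDM and its version at a finite level $r$ are
\[
\Sigma=\int_{\Sph}v\diff H,\qquad \Sigma(r)=r^\alpha p(r)\,\EE[V\mid R>r].
\]
By \eqref{eq:rv}, $\Sigma(r)\to\Sigma$ as $r\to\infty$. Inequalities between vectors or matrices are meant entrywise.

\subsection{Max-linear vectors}\label{sec:ml}

If $\bm Y$ and $\bm Y'$ are independent and satisfy \eqref{eq:rv} with the same $\alpha$, then for $\bm x\in(0,\infty)^d$,
\[
\PP[\max(\bm Y,\bm Y')\not\le r\bm x]=\PP[\bm Y\not\le r\bm x]+\PP[\bm Y'\not\le r\bm x]+O(r^{-2\alpha}).
\]
Convergence of $r^\alpha$ times these probabilities characterizes regular variation and determines the angular measure \citep[Theorem~6.1]{resnick2007}. Hence TPDMs add under independent maxima. Let $Z_1,\dots,Z_q$ be independent with $\PP[Z_l\le z]=\exp(-z^{-\alpha})$, and let $B=(b_{jl})$ be a non-zero, non-negative $d\times q$ matrix. Adding the contributions of the $q$ factors shows that the \emph{max-linear} vector with components $\max_l b_{jl}^{2/\alpha}Z_l$ has TPDM $BB^T$.

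\section{Decomposing the TPDM}\label{sec:alg}

The algorithm of \citet{kz} removes the coordinates one at a time. After relabeling, we may assume that it does so in the order $1,\dots,d$. It can be applied to any symmetric matrix with non-negative entries, which we write as
\[
\Sigma=\begin{pmatrix}s&\bm b^T\\ \bm b&C\end{pmatrix}.
\]
The \emph{pivot} is the smallest $c\ge s$ such that $\bm b\bm b^T\le cC$; for $d=1$ it is $s$. If $s>0$, then $c=s\max(D,1)$, where $D=\max_{j,k}b_jb_k/(sC_{jk})$, with $0/0=0$, is the quantity used by \citet{kz}. Set
\[
\bm\tau=\begin{pmatrix}\sqrt c\\ \bm b/\sqrt c\end{pmatrix},\qquad \Sigma'=C-\bm b\bm b^T/c .
\]
If $c=0$, then $\bm b=\bm 0$ and the quotients are read as zero. The first column of the output $A_*$ is $\bm\tau$. The other columns start with a zero and are completed by applying the algorithm to the \emph{remainder} $\Sigma'$. Let $s_i$ and $c_i$ be the values of $s$ and $c$ at step $i$. The output is defined provided that every step has a finite pivot.

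\begin{prop}\label{prop:alg}
Let $\Sigma$ be symmetric with non-negative entries.
\begin{enumerate}
\item Every remainder is non-negative, and is positive semi-definite if $\Sigma$ is.
\item Whenever it is defined, $A_*$ is non-negative and lower triangular, and
\[
A_*A_*^T=\Sigma+\Diag(c_1-s_1,\dots,c_d-s_d).
\]
\item If $\Sigma=LL^T$, where $L$ is non-negative and lower triangular with a positive diagonal, then $A_*$ is defined and equals $L$.
\end{enumerate}
\end{prop}

Thus the max-linear vector built from $A_*$ reproduces the off-diagonal entries of $\Sigma$ and can only increase the diagonal ones. It reproduces all of $\Sigma$ if and only if $c_i=s_i$, that is, $D\le1$, at every step. These are the conclusions that \citet{kz} draw from their Lemma~3.1 and Propositions~3.2 and~3.4. The proof of Statement~2 uses neither positive semi-definiteness nor auxiliary random vectors.

\begin{rem}
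Both provisos, which are implicit in \citet{kz}, are needed. Without a positive diagonal, $LL^T$ does not determine $L$: take the rows $(1,0,0)$, $(1,0,0)$, $(0,3,4)$, and exchange $3$ and $4$. As for the pivots, consider
\[
\Sigma=\begin{pmatrix}10&1&4&4\\1&10&1&1\\4&1&10&1\\4&1&1&10\end{pmatrix}.
\]
This is a TPDM, being the sum of $\sum_{j<k}\Sigma_{jk}(\bm e_j+\bm e_k)(\bm e_j+\bm e_k)^T$ and a positive diagonal matrix. Here $c_1=16$. The second step has $\bm b=(3/4,3/4)^T$ and a diagonal $C$, so it has no finite pivot.
\end{rem}

\section{Statistical estimation}\label{sec:est}

Let $\bm X_1,\dots,\bm X_n$ be independent copies of $\bm X$, and define $R_i$ and $V_i$ from $\bm X_i$ as above. For known $\alpha$ and a threshold $r_0$, the estimator of \citet{kz} is
\[
\tS=\frac{r_0^\alpha}{n}\sum_{i:\,R_i>r_0}V_i .
\]
Let $\zeta$ be a centered Gaussian $d\times d$ matrix with
\[
\Cov(\zeta_{j_1k_1},\zeta_{j_2k_2})=m\int_{\Sph}(w_{j_1}w_{k_1})^{\alpha/2}(w_{j_2}w_{k_2})^{\alpha/2}\diff H(\bm w).
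\]
For deterministic sequences $r=r(n)$ and $\kappa=\kappa_n$, their bias conditions are
\begin{equation}\label{eq:bias}
\sqrt\kappa\,\{r^\alpha p(r)-m\}\to0,\qquad \sqrt\kappa\,\{\EE[V\mid R>r]-\Sigma/m\}\to0 .
\end{equation}

\subsection{A deterministic threshold}

The second assertion below is Theorem~4.1 of \citet{kz}.

\begin{theorem}\label{thm:main}
Let $r_0=r_0(n)$ be deterministic, with $r_0\to\infty$ and $\kappa:=np(r_0)\to\infty$. Then
\begin{equation}\label{eq:centered}
\sqrt\kappa\,\{\tS-\Sigma(r_0)\}\dto\zeta .
\end{equation}
If \eqref{eq:bias} holds with $r=r_0$, then also
\begin{equation}\label{eq:clt}
\sqrt\kappa\,\{\tS-\Sigma\}\dto\zeta .
\end{equation}
\end{theorem}

\subsection{An empirical threshold}

Now let $\kappa=\kappa_n$ be integers with $\kappa\to\infty$ and $\kappa/n\to0$, and let $r_0$ be the $(\kappa+1)$-th largest of $R_1,\dots,R_n$. \citet{kz} work with exactly $\kappa$ exceedances. To guarantee this, we assume that $R$ has a continuous distribution. Its $(1-\kappa/n)$-quantile $q_n$ then satisfies $p(q_n)=\kappa/n$.

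\begin{theorem}\label{thm:order}
Let $R$ have a continuous distribution and let $r_0$ be this order statistic.
\begin{enumerate}
\item The convergence \eqref{eq:centered} holds. Hence \eqref{eq:clt} holds whenever $\sqrt\kappa\,\{\Sigma(r_0)-\Sigma\}\pto0$.
\item The last condition is satisfied if \eqref{eq:bias} holds with $r=q_n$ and
\begin{equation}\label{eq:regular}
\kappa_n\text{ is non-decreasing},\qquad \limsup_{n\to\infty}\kappa_{2n}/\kappa_n<2 .
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:regular} holds, for instance, for $\kappa_n=\lfloor an^\beta\rfloor$ with $a>0$ and $0<\beta<1$. Theorem~4.2 of \citet{kz} asserts \eqref{eq:clt} under \eqref{eq:bias} alone. In that generality the assertion is false, because \eqref{eq:bias} controls the bias at the points $q_n$ only, whereas $r_0$ fluctuates around them. For the same reason, limit theorems for intermediate order statistics usually carry a smoothness or second-order condition \citep[Chapter~2]{dehaan2006}.

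\begin{exa}\label{exa}
Let $E$ be standard exponential and set
\[
\varepsilon(x)=\frac{\sin(x^2)}{4x},\qquad R=e^{E+\varepsilon(E)},\qquad \bm X=(R/d,\dots,R/d)^T .
\]
For large $n$, let $x_n$ be the largest $x\le\frac12\log n$ with $x^2\in2\pi\mathbb Z$, and let $\kappa=\lfloor ne^{-x_n}\rfloor$. Then $\kappa\sim\sqrt n$, assumption \eqref{eq:rv} holds with $\alpha=m=1$, and \eqref{eq:bias} holds with $r=q_n$. However,
\[
\sqrt\kappa\,\tr(\tS-\Sigma)\dto N(0,9/4),\qquad\text{whereas }\tr\zeta\sim N(0,1).
\]
\end{exa}

\section{Discussion}\label{sec:disc}

For both thresholds, the Gaussian limit of $\tS$ around $\Sigma(r_0)$ requires no second-order condition. Such conditions serve only to move the center to $\Sigma$. The proofs also explain why the two thresholds give the same covariance: fixing the number of exceedances removes $\Sigma_{j_1k_1}\Sigma_{j_2k_2}$ from it, and the randomness of the threshold restores exactly that term. We have taken $\alpha$ to be known throughout. Consistency with an estimated $\alpha$ is treated by \citet[Theorem~4.3]{kz} and is not revisited here.

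\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition~\ref{prop:alg}}

By the definitions of $\bm\tau$ and $\Sigma'$,
\begin{equation}\label{eq:step}
\Sigma+(c-s)\,\bm e_1\bm e_1^T=\bm\tau\bm\tau^T+\begin{pmatrix}0&\bm 0^T\\ \bm 0&\Sigma'\end{pmatrix}.
\end{equation}
The choice of $c$ gives $\Sigma'\ge0$. Summing \eqref{eq:step} over the $d$ steps proves Statement~2.

If $\Sigma$ is positive semi-definite, so is the left side of \eqref{eq:step}. Evaluating its quadratic form at $(-\bm b^T\bm y/c,\ \bm y^T)^T$, which is orthogonal to $\bm\tau$, gives $\bm y^T\Sigma'\bm y\ge0$. This proves Statement~1.

For Statement~3, write $L=\left(\begin{smallmatrix}a&\bm 0^T\\ \bm u&L'\end{smallmatrix}\right)$. Then $s=a^2>0$, $\bm b=a\bm u$ and $C-\bm b\bm b^T/s=L'L'^T\ge0$. Hence $c=s$, the vector $\bm\tau$ is the first column of $L$, and $\Sigma'=L'L'^T$. Induction finishes the proof. \qed

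Identity \eqref{eq:step} also contains the one-step form of Proposition~3.2 of \citet{kz}. Replace $\Sigma'$ on the right by a TPDM $\Sigma'+\Delta$, with $\Delta\ge0$ diagonal. By Section~\ref{sec:ml}, the result is the TPDM of the vector that they construct. It exceeds $\Sigma$ by the diagonal matrix with blocks $c-s$ and $\Delta$, which vanishes if and only if $c=s$ and $\Delta=0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Fix $t\in\RR^{d\times d}$ and write $\ip{t}{V}=\sum_{j,k}t_{jk}V_{jk}$. Let $\xi_r$ have the conditional law of $r^\alpha p(r)\ip{t}{V}$ given $R>r$. By \eqref{eq:rv}, these variables are bounded uniformly in $r>0$, and
\begin{equation}\label{eq:moments}
\EE\xi_r=\ip{t}{\Sigma(r)},\qquad
\lim_{r\to\infty}\EE\xi_r^2=m\int_{\Sph}\ip{t}{v}^2\diff H=\Var\ip{t}{\zeta}=:\omega .
\end{equation}
The variable $\sqrt\kappa\,\ip{t}{\tS}$ is a sum of $n$ independent terms. Each is a copy of $\xi_{r_0}/\sqrt\kappa$ with probability $p(r_0)=\kappa/n$, and is zero otherwise. Therefore
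\[
\EE e^{\ii\sqrt\kappa\,\ip{t}{\tS}}=\Big(1+\frac zn\Big)^n,\qquad
z:=\kappa\,\EE\big[e^{\ii\xi_{r_0}/\sqrt\kappa}-1\big]=\ii\sqrt\kappa\,\ip{t}{\Sigma(r_0)}-\frac\omega2+o(1),
\]
by \eqref{eq:moments} and $e^{\ii x}=1+\ii x-x^2/2+O(|x|^3)$. Since $|z|^2/n=O(p(r_0))\to0$, we have $(1+z/n)^n=e^{z+o(1)}$. Hence
\[
\EE e^{\ii\sqrt\kappa\,\ip{t}{\tS-\Sigma(r_0)}}\to e^{-\omega/2}=\EE e^{\ii\ip{t}{\zeta}} .
\]
By L\'evy's continuity theorem, this convergence for every $t$ gives \eqref{eq:centered}. Finally, \eqref{eq:bias} implies
\begin{equation}\label{eq:product}
\Sigma(r)=\{m+o(\kappa^{-1/2})\}\{\Sigma/m+o(\kappa^{-1/2})\}=\Sigma+o(\kappa^{-1/2}),
\end{equation}
and taking $r=r_0$ gives \eqref{eq:clt}. \qed

\section{Proof of Theorem~\ref{thm:order}}\label{sec:orderproof}

\emph{Statement 1.} Keep $t$, $\xi_r$ and $\omega$ as in \eqref{eq:moments}, and put
\[
\lambda=\frac{\kappa}{np(r_0)},\qquad G_n=\sqrt\kappa\,(\lambda-1),\qquad \mu_n=\ip{t}{\Sigma(r_0)},\qquad \mu=\ip{t}{\Sigma}.
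\]
The variables $p(R_i)$ are independent and uniform on $(0,1)$, and $p(r_0)$ is the $(\kappa+1)$-th smallest of them. For $x\in\RR$, let $N$ be the number of $i$ with $np(R_i)\le\kappa+x\sqrt\kappa$. This binomial count satisfies $(N-\kappa)/\sqrt\kappa\dto N(x,1)$, as one sees by taking the trace in Theorem~\ref{thm:main} at a level $r$ with $np(r)=\kappa+x\sqrt\kappa$. Thus
\[
\PP[np(r_0)\le\kappa+x\sqrt\kappa]=\PP[N>\kappa]\to\Phi(x),
\]
where $\Phi$ is the standard normal distribution function. That is, $\sqrt\kappa\,(1/\lambda-1)\dto N(0,1)$. It follows that $\lambda\pto1$, $G_n\dto N(0,1)$, $r_0\pto\infty$ and $\mu_n\pto\mu$.

Condition on $r_0=r$, on the index at which this value is attained, and on the set of the $\kappa$ indices that exceed it. This imposes one separate constraint, $R_i>r$ or $R_i<r$, on each other observation. Given $r_0=r$, the exceedances, listed in the order of their indices, are therefore independent with the law of $\bm X$ given $R>r$. So $\ip{t}{\tS}=\lambda\bar\xi$, where $\bar\xi$ is conditionally the average of $\kappa$ independent copies of $\xi_r$. With $Z_n=\sqrt\kappa\,(\bar\xi-\mu_n)$,
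\begin{equation}\label{eq:split}
\sqrt\kappa\,\ip{t}{\tS-\Sigma(r_0)}=\lambda Z_n+\mu_nG_n .
\end{equation}
For fixed $a\in\RR$, Taylor's formula gives, uniformly in $r$,
\[
\EE[e^{\ii aZ_n}\mid r_0=r]=\Big(1-\frac{a^2\Var\xi_r}{2\kappa}+O(\kappa^{-3/2})\Big)^{\kappa}=e^{-a^2(\Var\xi_r)/2}+o(1).
\]
By \eqref{eq:moments}, $\Var\xi_r\to\omega-\mu^2$ as $r\to\infty$. Since $G_n$ is a function of $r_0$, bounded convergence yields
\[
\EE e^{\ii aZ_n+\ii bG_n}\to e^{-a^2(\omega-\mu^2)/2-b^2/2},\qquad a,b\in\RR .
\]
Hence \eqref{eq:split} converges to a centered normal law with variance $(\omega-\mu^2)+\mu^2=\omega$. As $t$ is arbitrary, \eqref{eq:centered} follows.

\emph{Statement 2.} We enclose $r_0$ between two consecutive terms of the sequence $(q_l)$. Write $p_n=\kappa_n/n=p(q_n)$ and $h=\lceil n/2\rceil$. By \eqref{eq:regular}, there is $\theta<1$ such that $\kappa_{2n}\le2\theta\kappa_n$ for large $n$. In particular $\kappa_n\le\kappa_{2h}\le2\theta\kappa_h$, and so
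\[
p_{2n}\le\theta p_n,\qquad p_h\ge\frac{n}{\theta(n+1)}\,p_n,\qquad \kappa_l\ge\kappa_n/2\quad\text{for all } l\ge h .
\]
Since $p(r_0)/p_n\pto1$, we have $q_h<r_0<q_{2n}$ with probability tending to one. On this event, $q_l\le r_0<q_{l+1}$ for some $l$ with $h\le l<2n$.

The following estimates are uniform over all $l\ge h$ with $q_l<q_{l+1}$. Monotonicity of $p$ and of $(\kappa_l)$ gives $1\le p_l/p_{l+1}\le1+1/l$. The first part of \eqref{eq:bias} then gives
\[
\rho:=(q_{l+1}/q_l)^\alpha=1+o(\kappa_n^{-1/2}).
\]
The matrix $r^{-\alpha}\Sigma(r)=\EE[V\ind\{R>r\}]$ is non-increasing in $r$, so
\[
\rho^{-1}\Sigma(q_{l+1})\le\Sigma(r)\le\rho\,\Sigma(q_l),\qquad q_l\le r\le q_{l+1}.
\]
By \eqref{eq:product}, both bounds equal $\Sigma+o(\kappa_n^{-1/2})$. Taking $r=r_0$ completes the proof. \qed

\section{Details of Example~\ref{exa}}

We have
\[
\varepsilon'(x)=\frac{\cos(x^2)}2-\frac{\sin(x^2)}{4x^2},\qquad |\varepsilon'(x)|\le\frac34 .
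\]
Thus $x+\varepsilon(x)$ is strictly increasing, $R$ has a continuous distribution, and $rp(r)=e^{\varepsilon(x)}$ at $r=e^{x+\varepsilon(x)}$. As $\varepsilon(x)\to0$ and $\bm W$ is constant, \eqref{eq:rv} holds with $\alpha=m=1$, and the second expression in \eqref{eq:bias} is identically zero.

From $0\le\frac14\log^2n-x_n^2<2\pi$ we get $x_n=\frac12\log n+o(1)$, so $\kappa\sim\sqrt n$. Moreover $\log(n/\kappa)=x_n+O(1/\kappa)$ and $\varepsilon(x_n)=0$. Hence $q_np(q_n)=e^{\varepsilon(\log(n/\kappa))}=1+O(1/\kappa)$, which gives the first part of \eqref{eq:bias}.

Take $\lambda$ and $G_n$ from Section~\ref{sec:orderproof} and let $T=-\log p(r_0)$. Then
\[
\tr\tS=\frac{\kappa r_0}{n}=\lambda e^{\varepsilon(T)},\qquad
T-x_n=\log\lambda+O(1/\kappa)=\frac{G_n+o_P(1)}{\sqrt\kappa}.
\]
Uniformly for $x$ between $x_n$ and $T$, we have $x^2-x_n^2=O_P(\kappa^{-1/2}\log n)=o_P(1)$, and therefore $\varepsilon'(x)=\frac12+o_P(1)$. The mean value theorem gives $\sqrt\kappa\,\varepsilon(T)=\frac12G_n+o_P(1)$. Since $\tr\Sigma=1$,
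\[
\sqrt\kappa\,\tr(\tS-\Sigma)=\tfrac32G_n+o_P(1)\dto N(0,9/4).
\]
On the other hand, $\Var(\tr\zeta)=m\int_{\Sph}(\tr v)^2\diff H=1$. \qed

\end{document}
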